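\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lsc}{\Phi_{lsc}^{\R}}
\newcommand{\dl}{\partial_{lsc}^{\R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Inv}{Inv}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}

\title{Global Minimization with Abstract Subdifferentials:\\
a Sharp Smoothness Threshold}
\author{Claude}
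\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the subdifferential of abstract convexity, taken with respect to quadratic functions, removes the curse of dimensionality from global optimization. This happens exactly when the order of smoothness $s$ exceeds two. For $s>2$ we give an algorithm which finds a global $\eps$-minimizer in $O(\eps^{-2/(s-2)})$ rounds of queries, independently of the dimension $d$, and we prove that this rate is optimal. For functions with H\"older continuous Hessian a round consists of $O(d)$ queries. For functions with Lipschitz continuous gradient, every randomized algorithm needs $(c/\eps)^{d/2}$ queries, as grid search does.
\end{abstract}

\section{Introduction}

The purpose of this paper is to decide whether abstract subdifferentials can do for nonconvex functions what subdifferentials do for convex ones, namely lead to a global minimizer after polynomially many evaluations.

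In abstract convexity \cite{PR,Rub}, the affine minorants of convex analysis are replaced by the members of another family. We use the family
\[
\lsc=\{\phi:\ \phi(x)=-a\|x\|^2+\ip{u}{x}+c,\ \ a,c\in\R,\ u\in\R^d\}.
\]
Every lower semicontinuous function which is bounded below is a supremum of such functions \cite[Proposition 6.3]{Rub}. Its subdifferential $\dl f(x)$ consists of the paraboloids which touch $f$ at $x$ and stay below $f$ everywhere. For smooth $f$, this set adds one number to the gradient: the least admissible coefficient $a$, which we call $a_f(x)$.

We find out what this number is worth. Consider functions of smoothness order $s$ with constant $M$ and with a global minimizer in the ball of radius $R$. Here $s=2$ means a Lipschitz gradient and $s=3$ a Lipschitz Hessian. Let $\eps$ be the accuracy and put $K=MR^s/\eps$.
\begin{enumerate}[label=(\roman*)]
\item For $s>2$, a global $\eps$-minimizer can be found in $O_s(K^{2/(s-2)})$ rounds of $O_s(d^{\lceil s\rceil-2})$ queries each (Theorem \ref{thm:upper}). For a Lipschitz Hessian this gives $O(d\,(MR^3/\eps)^2)$ queries in total. Nothing is assumed about the local minima.
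\item For $s>2$, every algorithm needs $\Omega(d)$ queries and, in high dimension, $\Omega_s(K^{2/(s-2)})$ rounds (Theorem \ref{thm:lower}).
\item For $s=2$, every algorithm needs $\Omega((cK)^{d/2})$ queries (Theorem \ref{thm:two}).
\end{enumerate}
These are statements about information: the subdifferential is supplied by an oracle, and the cost of evaluating it is not counted.

\subsection{Background and state of the art}

If only values and derivatives are available, global minimization requires $(c_sK)^{d/s}$ queries, for every $s$ and even with randomization \cite{NY,Nov}. Abstract convexity offers global information instead, and cutting plane methods were built on it early on \cite{And}. The lack of efficient algorithms has remained a concern of the field \cite{DSU}.

Our starting point is the work of Bednarczuk, Lorenz and Tran \cite{BLT}. They built proximal point, forward-backward and projected subgradient methods from $\dl f$ and proved convergence to the global minimum value, provided the iteration can be continued indefinitely. This proviso is restrictive. Their proximal point method with stepsize $\gamma$ carries weights which satisfy
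\[
-\tfrac1{2\gamma}\le a_{n+1}\le a_n-a_f(x_{n+1}),
\]
so it continues only while the partial sums of $a_f(x_n)$ stay below a fixed budget. The authors point out the early stopping which such a budget causes in their subgradient method. The primal-dual method of \cite{BT} carries weights of the same kind. Other recent schemes based on generalized convexity \cite{LA,OLP} reach critical points in general, and global minimizers under hypotheses of convexity or Polyak--\L ojasiewicz type. We know of no earlier bound for a whole smoothness class which is polynomial in $d$, and of no lower bound for algorithms which see all of $\dl f(x)$.

Several of our tools have precedents. Leaving a local minimum by optimizing the ratio of decrease to distance is the idea of the tunneling method \cite{LM}. Combined with a parameter which is halved in stages, it is the geometric scaling method of integer programming \cite{SW}. Our local step is a regularized Taylor step in the spirit of \cite{BGMST}. The number $a_f$ is an analogue of the reciprocal inscribed radius of a hypersurface, and the analogue of Proposition \ref{prop:formula} is used in mean curvature flow \cite{Andrews,Brendle}. Subgradients of convex functions are computed from differences at a random point in \cite{LSV}. Hidden random directions are standard in lower bounds \cite{CDHS,DG,ZHTS}. Those bounds concern local oracles, and the main work in Sections \ref{sec:lower} and \ref{sec:two} is to control an answer which depends on the whole function.

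\subsection{Notation}

Throughout, $X=\R^d$ has the Euclidean norm and the standard basis $e_1,\dots,e_d$, and $B(x,r)$ is a closed ball. Derivatives $D^jf$ are measured in the operator norm, and $Id$ is the identity. We put $f^*=\inf f$ and call $x$ an $\eps$-minimizer if $f(x)\le f^*+\eps$. The letters $c,C$ denote positive absolute constants which may change from line to line. A subscript $s$ allows dependence on $s$.

\subsection{Outline}

Section \ref{sec:prelim} describes the subdifferential of a smooth function and the oracle model. In Section \ref{sec:inv} we construct the $\lsc$-inversion operator, which recovers a distant point of lower value from the variation of $a_f$ near a given point. Section \ref{sec:alg} combines it with a proximal step and proves the upper bound. Section \ref{sec:lower} contains the lower bounds for $s>2$, and Section \ref{sec:two} treats $s=2$. We close with an explicit example in Section \ref{sec:ex}.

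\section{$\lsc$-Subdifferentials and Minimal Curvature}\label{sec:prelim}

The constant term of $\phi\in\lsc$ plays no role below, so we write $\phi=(a,u)$.

\begin{definition}[\cite{PR,Rub}]
The set $\dl f(x)$ consists of all $\phi\in\lsc$ such that $f(y)-f(x)\ge\phi(y)-\phi(x)$ for every $y\in X$.
\end{definition}

\begin{definition}
For differentiable $f$ and $y\ne x$, let
\[
Z_f(x,y)=\frac{f(x)+\ip{\nabla f(x)}{y-x}-f(y)}{\|y-x\|^2},\qquad a_f(x)=\sup_{y\ne x}Z_f(x,y).
\]
We call $a_f(x)$ the \emph{minimal curvature} of $f$ at $x$. A point $y$ which attains the supremum is a \emph{contact point}.
\end{definition}

\begin{proposition}\label{prop:basic}
Let $f:X\to\R$ be differentiable.
\begin{enumerate}[label=(\roman*)]
\item $\dl f(x)=\{(a,\nabla f(x)+2ax):\ a\ge a_f(x)\}$.
\item $Z_f$ is linear in $f$ and vanishes for affine $f$. Moreover, $a_{f+\lambda\|\cdot\|^2}=a_f-\lambda$.
\item If $f\in C^2$ and $e=(y-x)/\|y-x\|$, then
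\begin{equation}\label{eq:int}
Z_f(x,y)=-\int_0^1(1-t)\ip{\nabla^2f(x+t(y-x))e}{e}\,dt .
\end{equation}
In particular $|Z_f(x,y)|\le\frac12\max_{[x,y]}\|\nabla^2f\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\phi=(a,u)\in\dl f(x)$ if and only if $x$ minimizes $f-\phi$. This forces $u=\nabla f(x)+2ax$, and then $\phi(y)-\phi(x)=\ip{\nabla f(x)}{y-x}-a\|y-x\|^2$. This gives (i). Part (ii) follows from $Z_{\|\cdot\|^2}\equiv-1$, and (iii) is Taylor's formula.
\end{proof}

\begin{definition}
Let $s\ge2$ and $p=\lceil s\rceil-1$. The class $\cF_s(M,R)$ consists of all $f\in C^p(X)$ which have a global minimizer in $B(0,R)$ and satisfy
\[
\|D^pf(x)-D^pf(y)\|\le M\|x-y\|^{s-p}\qquad(x,y\in X).
\]
\end{definition}

Such a function is bounded below and has a locally Lipschitz gradient, so $a_f$ is finite everywhere. A \emph{query} at $x\in X$ returns $f(x)$ and $\dl f(x)$, or equivalently the triple $(f(x),\nabla f(x),a_f(x))$. An \emph{algorithm} knows $d,s,M,R,\eps$ and works in \emph{rounds}. The queries of a round, and finally the output, are Borel functions of a random seed and of the answers from earlier rounds. The algorithm \emph{succeeds} if, for every $f\in\cF_s(M,R)$, it returns an $\eps$-minimizer with probability at least $1/2$. In the lower bounds we take the algorithm to be defined, and to keep its budget of queries and rounds, on every sequence of answers.

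By rescaling $x$ and $f$, the problem depends on $M,R,\eps$ only through $K=MR^s/\eps$. It does not become easier when $K$ increases.

\begin{remark}
One arbitrary element of $\dl f(x)$ is not enough. If $\|\nabla^2f\|\le L$, an oracle may always return $(L/2,\nabla f(x)+Lx)$. This reveals only the gradient, and the classical exponential lower bound applies for every $s$.
\end{remark}

\section{$\lsc$-Inversion Operator}\label{sec:inv}

The oracle does not return a contact point. The next identity shows that the variation of $a_f$ determines it.

\begin{proposition}\label{prop:formula}
Let $f\in C^2$, let $y$ be a contact point at $x$, and let $a_f$ be differentiable at $x$. Then
\[
\nabla a_f(x)=\big(\nabla^2f(x)+2a_f(x)Id\big)w,\qquad w=\frac{y-x}{\|y-x\|^2}.
\]
\end{proposition}

\begin{proof}
The function $a_f-Z_f(\cdot,y)$ is nonnegative and vanishes at $x$. Hence $\nabla a_f(x)=\nabla_xZ_f(x,y)$, which equals the right-hand side.
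\end{proof}

Thus one linear system gives $w$, and inversion in the unit sphere gives $y=x+w/\|w\|^2$. However, $a_f$ may be nonsmooth, the matrix may be singular, and $y$ may be very close to $x$. We handle the first difficulty by randomization. The other two are excluded by the following conditions, which our algorithm will enforce.

\begin{assumption}\label{ass}
Let $F\in C^2(X)$, $z\in X$, $\mu>0$, $r\in(0,\frac13]$, $\nu\in(0,1]$ and $\Lambda\ge\max\{1/\mu,1/r\}$ satisfy:
\begin{enumerate}[label=(\roman*)]
\item $\{F\le F(z)\}\subset B(0,3)$.
\item On $B(0,4)$ we have $\|\nabla F\|,\|\nabla^2F\|\le\Lambda$, and $\nabla^2F$ is $\nu$-H\"older with constant $\Lambda$.
\item $\|\nabla F(z)\|\le3\mu r$, and $Z_F(z,y)\le2\mu$ whenever $0<\|y-z\|\le2r$.
\item $a:=a_F(z)>8\mu$.
\end{enumerate}
\end{assumption}

For the rest of this section Assumption \ref{ass} is in force. We put
\[
A=\nabla^2F(z)+2a\,Id,\qquad w(y)=\frac{y-z}{\|y-z\|^2}.
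\]

\begin{lemma}\label{lem:far}
If $Z_F(z,y)\ge6\mu$, then $\|y-z\|>2r$, $F(y)\le F(z)-18\mu r^2$ and $y\in B(0,3)$. Moreover, $a\le\Lambda/2$ and $12\mu\,Id\preceq A\preceq2\Lambda\,Id$.
\end{lemma}

\begin{proof}
By (iii), $t=\|y-z\|>2r$ and $F(y)\le F(z)+3\mu rt-6\mu t^2\le F(z)-18\mu r^2$. So $y\in B(0,3)$ by (i), and $Z_F(z,y)\le\Lambda/2$ by \eqref{eq:int}. By (iv), $a$ is the supremum over such $y$, so $a\le\Lambda/2$. Letting $y\to z$ in (iii) gives $\nabla^2F(z)\succeq-4\mu\,Id$. The bounds on $A$ follow.
\end{proof}

Next we show that near $z$ the minimal curvature is convex up to a term of higher order. Define
\begin{equation}\label{eq:Gamma}
\Gamma(\delta)=\sup_{\|y-z\|\ge r}\big[Z_F(z,y)-a+\ip{Aw(y)}{\delta}\big].
\end{equation}
Here $\|w(y)\|\le1/r\le\Lambda$. By Lemma \ref{lem:far}, $\Gamma$ is convex and $2\Lambda^2$-Lipschitz, and $\Gamma(0)=0$.

\begin{lemma}\label{lem:convex}
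If $\|\delta\|^\nu\le c\Lambda^{-3}$, then $|a_F(z+\delta)-a-\Gamma(\delta)|\le C\Lambda^3\|\delta\|^{1+\nu}$.
\end{lemma}

\begin{proof}
Put
\[
v=\nabla F(z+\delta)-\nabla F(z)+2a\delta,\qquad b=F(z+\delta)-F(z)-\ip{\nabla F(z+\delta)}{\delta}-a\|\delta\|^2 .
\]
Then $\|v-A\delta\|\le\Lambda\|\delta\|^{1+\nu}$ and $|b|\le\Lambda\|\delta\|^2$. Let $\|y-z\|\ge r$ and $w=w(y)$. Dividing the numerator and the denominator of $Z_F(z+\delta,y)$ by $\|y-z\|^2$ gives the identity
\[
Z_F(z+\delta,y)-a=\frac{Z_F(z,y)-a+\ip{v}{w}+b\|w\|^2}{1-2\ip{w}{\delta}+\|w\|^2\|\delta\|^2}.
\]
The supremum of the numerator over these $y$ differs from $\Gamma(\delta)$ by at most $\Lambda^2\|\delta\|^{1+\nu}+\Lambda^3\|\delta\|^2$. In particular it is $O(\Lambda^2\|\delta\|)$. The denominator is $1+O(\Lambda\|\delta\|)$, uniformly in $y$. Hence
\[
\sup_{\|y-z\|\ge r}Z_F(z+\delta,y)=a+\Gamma(\delta)+O(\Lambda^3\|\delta\|^{1+\nu}),
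\]
and this is at least $7\mu$ if $c$ is small.

The remaining points do not affect the supremum. Indeed, if $\|y-z\|<r$ and $y\ne z+\delta$, then \eqref{eq:int} and Assumption \ref{ass}(ii), (iii) give
\[
Z_F(z+\delta,y)\le Z_F(z,y-\delta)+\tfrac12\Lambda\|\delta\|^\nu\le3\mu .\qedhere
\]
\end{proof}

\begin{definition}\label{def:inv}
Let $\sigma=(c_0d^{-2}\Lambda^{-8})^{2/\nu}$ with a small absolute constant $c_0$, and let $h=\sigma^{1+\nu/2}$. Let $H$ be a symmetric matrix with $\|H-\nabla^2F(z)\|\le\sigma$, and let $\hat a$ be a function with $|\hat a-a_F|\le\sigma^2$. Draw $\delta$ uniformly from $[-\sigma,\sigma]^d$ and put
\[
\hat g_i=\frac{\hat a(z+\delta+he_i)-\hat a(z+\delta)}{h}\quad(1\le i\le d),\qquad \hat w=\big(H+2\hat a(z)Id\big)^{-1}\hat g .
\]
The \emph{$\lsc$-inversion operator} is $\Inv_F(z)=z+\hat w/\|\hat w\|^2$, with $\Inv_F(z)=z$ if $\hat w=0$.
\end{definition}

With the exact oracle we take $\hat a=a_F$. The tolerance is used in Corollary \ref{cor:verify}.

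\begin{theorem}\label{thm:inv}
Under Assumption \ref{ass}, $F(\Inv_F(z))\le F(z)-\mu r^2$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
We have $\Gamma(\delta)\ge-2\Lambda^2\|\delta\|$ and $4\Lambda^2\|\delta\|<\mu$. So the supremum in \eqref{eq:Gamma} may be restricted to points with $Z_F(z,y)\ge7\mu$. By Lemma \ref{lem:far} these form a compact set, and the supremum is attained at some $y$. Put $w=w(y)$. Then $g=Aw$ is a subgradient of $\Gamma$ at $\delta$. Therefore $D_i^-\le g_i\le D_i^+$, where
\[
D_i^+=\frac{\Gamma(\delta+he_i)-\Gamma(\delta)}h,\qquad D_i^-=\frac{\Gamma(\delta)-\Gamma(\delta-he_i)}h .
\]
Fix all coordinates of $\delta$ except $t=\delta_i$. Since $D_i^-(t)=D_i^+(t-h)$ and $|D_i^+|\le2\Lambda^2$,
\[
\frac1{2\sigma}\int_{-\sigma}^{\sigma}(D_i^+-D_i^-)\,dt
=\frac1{2\sigma}\Big(\int_{\sigma-h}^{\sigma}D_i^+\,dt-\int_{-\sigma-h}^{-\sigma}D_i^+\,dt\Big)\le2\Lambda^2\sigma^{\nu/2}.
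\]
By Markov's inequality, $\sum_i(D_i^+-D_i^-)\le4d\Lambda^2\sigma^{\nu/2}$ with probability at least $1/2$. Assume that this event occurs.

All displacements used have norm at most $2\sqrt d\,\sigma$. So Lemma \ref{lem:convex} gives $|\hat g_i-D_i^+|\le Cd\Lambda^3\sigma^{\nu/2}$, and hence $\|\hat g-g\|\le Cd^2\Lambda^3\sigma^{\nu/2}$. The matrix $\hat A=H+2\hat a(z)Id$ satisfies $\|\hat A-A\|\le3\sigma$, so $\hat A\succeq\mu\,Id$. It follows that
\[
\|\hat w-w\|=\big\|\hat A^{-1}\big(\hat g-g+(A-\hat A)w\big)\big\|\le Cd^2\Lambda^4\sigma^{\nu/2}=Cc_0\Lambda^{-4}.
\]
Since $y,z\in B(0,3)$, we have $\|w\|\ge1/6$, and so $\|\hat w\|\ge1/12$ for small $c_0$. Thus
\[
\|\Inv_F(z)-y\|=\frac{\|\hat w-w\|}{\|\hat w\|\,\|w\|}\le\Lambda^{-4}
\]
for small $c_0$. Finally $F(\Inv_F(z))\le F(y)+\Lambda^{-3}\le F(z)-18\mu r^2+\mu r^2$.
\end{proof}

\section{$\lsc$-Proximal Inversion Algorithm}\label{sec:alg}

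In this section $s>2$ and $\nu=\min\{1,s-2\}$. We normalize $M=R=1$ and assume $\eps=1/K\le1$.

\subsection{Auxiliary Results}

\begin{lemma}\label{lem:model}
Let $f\in\cF_s(1,1)$, $x\in X$ and $\tau>0$. One round of $O_s(d^{p-1})$ evaluations of $f$ and $\nabla f$ yields a polynomial $P$ of degree at most $p$ such that
\[
P(x)=f(x),\qquad\nabla P(x)=\nabla f(x),\qquad\sum_{j=2}^p\|D^jP(x)-D^jf(x)\|\le\tau .
\]
It satisfies $\|\nabla^2(f-P)(y)\|\le\|y-x\|^{s-2}+\tau$ for $y\in B(x,1)$.
\end{lemma}

\begin{proof}
Interpolate $\nabla f$ by a polynomial of degree at most $p-1$ at the points $x+t\alpha$, where $\alpha$ runs over the multi-indices with $|\alpha|\le p-1$. These $\binom{d+p-1}{p-1}$ nodes are unisolvent. At the nodes, $\nabla f$ differs from its Taylor polynomial by at most $(pt)^{s-1}$. Hence the coefficients of degree $j\le p-1$ are recovered with error at most $C_{d,s}t^{s-1-j}$, which tends to zero with $t$. A small $t=t(d,s,\tau)$ gives the first claim, and Taylor's formula gives the second.
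\end{proof}

We call $P$ a \emph{$\tau$-model} of $f$ at $x$. Adding a known quadratic function to both $f$ and $P$ preserves these properties. For $\mu\in(0,1]$ we put
\begin{equation}\label{eq:F}
F=f+36\mu\|\cdot\|^2,\qquad r=\tfrac13(\mu/2)^{1/(s-2)}.
\end{equation}
Since $a_F=a_f-36\mu$, a query to $f$ is also a query to $F$.

\begin{lemma}\label{lem:prox}
Let $P$ be a $(\mu/2)$-model of $F$ at $x$, and let
\begin{equation}\label{eq:prox}
z\in\argmin_{y\in B(x,3r)}\ P(y)+\mu\|y-x\|^2 .
\end{equation}
Then $F(z)\le F(x)-\frac\mu2\|z-x\|^2$. If $\|z-x\|<r$, then Assumption \ref{ass}(iii) holds.
\end{lemma}

\begin{proof}
On $B(x,3r)$ we have $\|\nabla^2(F-P)\|\le\mu$. Hence $F(z)\le P(z)+\frac\mu2\|z-x\|^2$, while $P(z)+\mu\|z-x\|^2\le P(x)=F(x)$. This proves the first claim.

If $\|z-x\|<r$, then $z$ is an interior minimizer in \eqref{eq:prox}. So $\nabla P(z)=-2\mu(z-x)$, and $Z_P(z,y)\le\mu$ for $y\in B(z,2r)\setminus\{z\}$. The difference $F-P$ contributes at most $\mu r$ to the gradient and at most $\mu/2$ to $Z$.
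\end{proof}

\begin{lemma}\label{lem:stop}
If $\|\nabla F(z)\|\le3\mu r$ and $a_F(z)\le8\mu$, then $F(z)-f^*\le110\mu$.
\end{lemma}

\begin{proof}
Let $x^*\in B(0,1)$ minimize $f$, and put $t=\|z-x^*\|$. Since $3r\le1$ and $t\le\frac14+t^2$,
\[
F(z)\le F(x^*)+\mu t+8\mu t^2\le f^*+36\mu+\tfrac\mu4+9\mu t^2\le f^*+55\mu+18\mu\|z\|^2 .
\]
It remains to note that $18\mu\|z\|^2\le\frac12(F(z)-f^*)$.
\end{proof}

A $1$-model of $f$ at the origin bounds $D^jf(0)$ for $1\le j\le p$. By Taylor's formula it therefore provides a number
\begin{equation}\label{eq:Lambda}
\Lambda=O_s\Big(\eps^{-1/\nu}+\max_{1\le j\le p}\|D^jf(0)\|\Big)
\end{equation}
such that $\Lambda\ge\max\{1/\mu,1/r\}$ and Assumption \ref{ass}(ii) hold for all $\mu\in[\eps/220,1]$. This number only affects the size of the finite differences.

\subsection{The Algorithm and its Convergence}

\begin{algorithm}[H]
\caption{$\lsc$-Proximal Inversion Algorithm}\label{alg}
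\textbf{Initialize:} Compute a $1$-model of $f$ at $0$ and the number $\Lambda$. Let $x$ minimize this model over $B(0,1)$, and set $\mu=1$.\\
\textbf{Repeat:} Define $F$ and $r$ by \eqref{eq:F}, compute $z$ by \eqref{eq:prox}, and apply the first case which fits.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\|z-x\|\ge r$, set $x\gets z$.
\item If $a_F(z)>8\mu$, let $x$ be whichever of $z$ and $\Inv_F(z)$ has the smaller value of $F$.
\item If $110\mu>\eps$, set $x\gets z$ and $\mu\gets\mu/2$.
\item Otherwise return $z$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $s>2$, $f\in\cF_s(M,R)$ and $K=MR^s/\eps\ge1$. After rescaling, Algorithm \ref{alg} terminates almost surely, and its output is always an $\eps$-minimizer of $f$. The expected number of rounds is at most $C_sK^{2/(s-2)}$, and each round has at most $C_sd^{p-1}$ queries. In particular, for $2<s\le3$ the expected number of queries is at most
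\[
C_s\,d\,\Big(\frac{MR^s}{\eps}\Big)^{2/(s-2)}.
\]
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:invariant}
F(x)-f^*\le220\mu
\end{equation}
at the start of every iteration. The initial model differs from $f$ by at most $1$ on $B(0,1)$. So initially $f(x)\le f^*+2$ and $F(x)\le f^*+38$. By Lemma \ref{lem:prox}, cases (a) and (b) do not increase $F(x)$. In cases (c) and (d), Lemmas \ref{lem:prox} and \ref{lem:stop} give $F(z)-f^*\le110\mu$. Halving $\mu$ only lowers $F$, so case (c) preserves \eqref{eq:invariant}. In case (d) we get $f(z)-f^*\le\eps$. Note also that $\mu>\eps/220$ at all times.

In case (b), Assumption \ref{ass} holds. Part (i) follows from \eqref{eq:invariant}, since $F(y)\le F(z)$ implies $36\|y\|^2\le220$. Part (ii) holds by the choice of $\Lambda$, part (iii) by Lemma \ref{lem:prox}, and part (iv) is the condition of the case. By Lemma \ref{lem:prox} and Theorem \ref{thm:inv}, an iteration of type (a) or (b) therefore lowers $F(x)$ by at least $\mu r^2/2$, with conditional probability at least $1/2$.

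By \eqref{eq:invariant} and $F\ge f^*$, at most $440/r^2$ such decreases occur for one value of $\mu$. So the expected number of iterations with this value is $O(r^{-2})=O_s(\mu^{-2/(s-2)})$. The geometric sum over $\mu=1,\frac12,\frac14,\dots$ with $\mu>\eps/220$ is $O_s(\eps^{-2/(s-2)})$.

An iteration uses a model at $x$, a $\sigma$-model at $z$ which gives $H$, and $d+O(1)$ further queries. These fit into a bounded number of rounds.
\end{proof}

Stopping after twice the expected number of rounds gives a successful algorithm with a fixed budget. It is also enough to be able to recognize global minimizers, as in $0/1$ programming \cite{Schulz}.

\begin{corollary}\label{cor:verify}
In the setting of Theorem \ref{thm:upper}, suppose that we can evaluate $f$ and $\nabla f$, and that the only global information is a yes/no test:
\[
\text{given $(x,a,u)$, is $x$ a global minimizer of }\ f+a\|\cdot\|^2-\ip{u}{\cdot}\ ?
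\]
Then an $\eps$-minimizer can be found with $O_s(d^{p-1}K^{2/(s-2)})$ evaluations and $O_s(dK^{2/(s-2)}\log(d\Lambda))$ tests in expectation. Here $\Lambda$ is given by \eqref{eq:Lambda} for the rescaled function.
\end{corollary}

\begin{proof}
For $u=\nabla f(x)+2ax$, the test decides whether $a_f(x)\le a$. So one test decides the condition in (b). By Lemmas \ref{lem:far} and \ref{lem:convex}, the $d+2$ values of $a_F$ needed in Definition \ref{def:inv} lie in $[0,\Lambda]$. Bisection finds each of them to accuracy $\sigma^2$ with $O_s(\log(d\Lambda))$ tests.
\end{proof}

\begin{remark}
For $s\le3$, the work between queries consists of a trust-region subproblem and a linear system. For $s>3$, problem \eqref{eq:prox} needs no queries, but we do not claim that it is easy to solve.
\end{remark}

\section{Lower Bounds for Smoothness above Two}\label{sec:lower}

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$. We hide $n$ directions of descent so that the minimal curvature exposes only one of them at a time.

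Write the points of $X$ as $(x,t)\in\R^{d-1}\times\R$. Let $u_1,\dots,u_n\in\R^{d-1}$ be orthonormal, and abbreviate $x_i=\ip{u_i}{x}$. With a large absolute constant $C_1$, put
\[
\rho=C_1n^{5/2},\qquad\eta=\frac1{100n},\qquad c_i=2-\frac in,\qquad\chi(x)=1-\psi\Big(\frac{\|x\|^2}{2\rho^2}\Big).
\]
Thus $\chi=1$ on $B(0,\rho)$ and $\chi=0$ outside $B(0,2\rho)$. For $1\le k\le n$ define
\[
S_k(x)=\sum_{i\le k}c_i\psi(x_i),\qquad g_k=-\chi S_k,\qquad f_k(x,t)=\tfrac12\|x\|^2+g_k(x).
\]
Orthonormality gives $0\le S_k\le2n$, $\|\nabla S_k\|=O(\sqrt n)$ and $\|D^jS_k\|=O_j(1)$ for $j\ge2$. Also $\|D^j\chi\|=O_j(\rho^{-j})$. By the product rule, $\|\nabla g_k\|=O(\sqrt n)$ and $\|D^jg_k\|=O_j(1)$ for $j\ge2$. Moreover, $f_n\ge\frac12\|x\|^2-2n$ and $f_n(\sum_iu_i,0)\le-n/2$. Hence for $s>2$ there is $M_s$, independent of $n$ and $d$, such that
\begin{equation}\label{eq:class}
f_n\in\cF_s(M_s,2\sqrt n),\qquad f_n^*\le-n/2 .
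\end{equation}
Since $f_k$ does not depend on $t$,
\begin{equation}\label{eq:clip}
a_{f_k}(x,t)=\max\{\tfrac12,a_{g_k}(x)\}-\tfrac12 .
\end{equation}
So the extra variable conceals all small values of $a_{g_k}$.

\begin{lemma}\label{lem:chain}
Suppose that $\|x\|\ge3\rho$, or that $|x_j|\le\eta$ for all $j\ge k$. Then $f_n$ and $f_k$ give the same answer to the query $(x,t)$.
\end{lemma}

\begin{proof}
In both cases $g_n=g_k$ near $x$, so only the minimal curvatures need to be compared. If $\|x\|\ge3\rho$, then $a_{g_n}(x)$ and $a_{g_k}(x)$ are at most $2n/\rho^2\le\frac12$, and \eqref{eq:clip} applies.

Consider the second case. From $g_n\le g_k$ we get $a_{g_n}(x)\ge a_{g_k}(x)$. Put $a=\max\{\frac12,a_{g_k}(x)\}$ and
\[
E_l(y)=g_l(y)-g_l(x)-\ip{\nabla g_l(x)}{y-x}+a\|y-x\|^2,\qquad l\in\{k,n\}.
\]
We know that $E_k\ge0$, and by \eqref{eq:clip} it suffices to show that $E_n\ge0$. The bounds on $g_n$ and $\nabla g_n$ settle this unless $\|y-x\|\le C\sqrt n$, with $C$ independent of $C_1\ge1$.

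Define $\tilde E_l$ like $E_l$, with $g_l$ replaced by the function $y\mapsto-\chi(x)S_l(y)$. On $B(x,C\sqrt n+1)$ we have $|E_l-\tilde E_l|=O(n^{3/2}/\rho)$. For large $C_1$ this is at most $\Delta:=1/(384n)$.

Let $J=\{j>k:\ y_j>\frac12\}$. If $J$ is empty, then $E_n(y)=E_k(y)\ge0$. Otherwise put $y'=y-\sum_{j\in J}(y_j-x_j)u_j$. Then
\begin{equation}\label{eq:split}
\tilde E_n(y)=\tilde E_k(y')+\sum_{j\in J}\big[a(y_j-x_j)^2-\chi(x)c_j\psi(y_j)\big],\qquad\tilde E_k(y')\ge-\Delta .
\end{equation}
For $j\in J$, the inequality $\tilde E_k\ge-\Delta$ at the point $x+(y_j-x_k)u_k$ reads
\[
\chi(x)c_k\psi(y_j)\le a(y_j-x_k)^2+\Delta .
\]
We have $c_j/c_k\le1-\frac1{2n}$ and $y_j-x_j\ge\frac14$. The latter gives $|y_j-x_k|\le(1+8\eta)(y_j-x_j)$. Since $(1-\frac1{2n})(1+8\eta)^2\le1-\frac1{4n}$, each bracket in \eqref{eq:split} is at least
\[
\frac{a(y_j-x_j)^2}{4n}-\Delta\ge\frac1{128n}-\Delta=2\Delta .
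\]
Hence $\tilde E_n(y)\ge\Delta$, and $E_n(y)\ge0$.
\end{proof}

For the next proof and for Section \ref{sec:two}, let $\beta(x)=1-\psi(4\|x\|^2)$ on $X$. This radial function has values in $[0,1]$, equals $1$ at the origin and vanishes for $\|x\|\ge\frac12$. Its derivatives are bounded independently of $d$.

\begin{theorem}\label{thm:lower}
Let $s>2$ and $K\ge C_s$. Suppose that an algorithm succeeds on $\cF_s(M,R)$ with at most $T$ queries in at most $m$ rounds.
\begin{enumerate}[label=(\roman*)]
\item If $d\ge C_sK^{14/(s-2)}\log(K(T+1))$, then $m\ge c_sK^{2/(s-2)}$.
\item In every dimension, $T+1\ge3d/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The class in \eqref{eq:class} with $\eps=n/4$ has parameter $2^{s+2}M_sn^{(s-2)/2}$. Take the largest $n$ for which this is at most $K$. Then $n=\Theta_s(K^{2/(s-2)})$, and we may assume that the algorithm succeeds on this class. Suppose that $m<n/8$.

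Choose $(u_1,\dots,u_n)$ uniformly among orthonormal systems. Consider the auxiliary run in which round $k$ is answered with $f_k$, and count its output as a query of round $m+1$. A query $(x,t)$ of round $k$ depends only on the seed and on $u_1,\dots,u_{k-1}$. Given these, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a space of dimension at least $d-n$. If $\|x\|\le3\rho$, the standard bound for spherical caps gives
\[
\P(|x_j|>\eta)\le2\exp\Big(-\frac{(d-n)\eta^2}{18\rho^2}\Big)=2\exp\Big(-\frac{c\,(d-n)}{n^7}\Big).
\]
Take a union bound over at most $n(T+1)$ such events. By the assumption on $d$, with probability at least $3/4$ every query of every round $k$ satisfies the hypothesis of Lemma \ref{lem:chain}. In that case the auxiliary run is the true run on $f_n$, and its output satisfies $f_n\ge-2m>f_n^*+n/4$. So for some $u_1,\dots,u_n$ the algorithm fails with probability at least $3/4$, a contradiction.

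(ii) We may assume $T+1\le d$. Take $f=-\beta(\cdot-u)$ with $u$ uniform on the unit sphere, and $\eps=\frac12$. If $\|x-u\|\ge\frac12$, the answer at $x$ is $(0,0,\alpha(\|x-u\|))$ for a fixed function $\alpha$, by rotational symmetry. Extend $\alpha$ by zero, and consider the auxiliary run in which all queries are answered by this formula. If the true run finds an $\eps$-minimizer, then a query or the output of the auxiliary run lies in $B(u,\frac12)$.

Each auxiliary answer depends on $u$ only through $\ip{x}{u}$. Choose orthonormal vectors $v_1,\dots,v_{T+1}$ successively, so that the $k$-th point lies in the span of $v_1,\dots,v_k$. Then $v_k$ depends only on the seed and on $\ip{u}{v_j}$ for $j<k$. By rotational invariance, $(\ip{u}{v_k})_{k\le T+1}$ has the law of the first $T+1$ coordinates of $u$. So $\E\sum_k\ip{u}{v_k}^2=(T+1)/d$. Finding an $\eps$-minimizer requires $\sum_k\ip{u}{v_k}^2\ge\frac34$, and Markov's inequality gives $\frac12\le\frac{4(T+1)}{3d}$.
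\end{proof}

\begin{remark}
Thus the number of rounds in Theorem \ref{thm:upper} is optimal among dimension-free bounds, even for algorithms with $e^{o(d)}$ queries. For $2<s\le3$ and fixed large $K$, the number of queries has the optimal order $d$. We do not determine the joint dependence of the total number of queries on $d$ and $K$.
\end{remark}

\section{Functions with Lipschitz Continuous Gradient}\label{sec:two}

For $s=2$ we can add a ripple with a tiny wavelength and with curvature of order one. At most points the minimal curvature then sees only the ripple. An algorithm which learned the wavelength could move to the bottom of a trough and see further. We prevent this by covering the ripple with a small smooth noise.

We may assume that the algorithm makes exactly $T$ queries $x_1,\dots,x_T$, one at a time. We may also assume that they are pairwise distinct, whatever the answers are.

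\begin{lemma}\label{lem:mask}
For every such algorithm and every $\eta>0$ there is a random function $f_0\in C^\infty(X)$, independent of the seed, with
\[
|f_0|\le\eta,\qquad\|\nabla f_0\|\le\eta,\qquad\|\nabla^2f_0\|\le2,
\]
such that the queries of the run on $f_0$ satisfy
\[
\P\big(a_{f_0}(x_k)\le t\big)\le(2\pi t)^d+\eta\qquad(t>0,\ 1\le k\le T).
\]
\end{lemma}

\begin{proof}
We use three small parameters $\kappa,\tau,\ell$, chosen in this order. Implied constants may depend on $d,T,\kappa$.

\emph{Step 1: the construction.} Let $\Psi(\theta)=\sum_{i=1}^d\cos\theta_i$. Testing the points $\theta\pm2\pi e_i$ gives $a_\Psi(\theta)\ge\max_i|\sin\theta_i|/(2\pi)$. So for $\theta$ uniform on the torus $(\R/2\pi\mathbb Z)^d$,
\begin{equation}\label{eq:phase}
\P(a_\Psi(\theta)\le t)\le(2\pi t)^d .
\end{equation}
Let $\xi=(\xi_\alpha)$ be a standard Gaussian vector, and define the noise
\[
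N(x)=\tau e^{-\|x\|^2}\sum_{|\alpha|\le2T}\xi_\alpha x^\alpha .
\]
For distinct points $x_1,\dots,x_T$, the linear map $\xi\mapsto(N(x_k),\nabla N(x_k))_{k\le T}$ is onto. Indeed, an affine function times $\prod_{j\ne k}\|x-x_j\|^2$ has an arbitrary value and gradient at $x_k$, and zero value and gradient at the other points.

Partition $X$ into cubes $Q$ of side $\ell$ with centers $c_Q\in\ell(\mathbb Z^d+\omega)$, where $\omega$ is uniform on $[0,1]^d$. Fix a smooth $\zeta:X\to[0,1]$ which is supported in $(-\frac12,\frac12)^d$ and equals $1$ on $[-\frac12+\kappa,\frac12-\kappa]^d$. Put $\zeta_Q(x)=\zeta((x-c_Q)/\ell)$. The \emph{core} of $Q$ is $c_Q+\ell[-\frac12+2\kappa,\frac12-2\kappa]^d$. Let $N_Q$ be the affine Taylor polynomial of $N$ at $c_Q$, and let $\theta_Q$ be uniform on the torus. All random choices are independent. Define
\[
W_Q(x)=\ell^4\Psi(x/\ell^2+\theta_Q),\qquad W=\sum_Q\zeta_QW_Q,\qquad\tilde N=N+\sum_Q\zeta_Q(N_Q-N).
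\]
On $Q$ we have $\|D^j(N_Q-N)\|=O(\tau\|\xi\|\ell^{2-j})$ for $j\le2$. Hence, uniformly on $X$,
\begin{equation}\label{eq:flat}
\|D^j(\tilde N-N)\|=O(\tau\|\xi\|\ell^{2-j}),\qquad j=0,1,2 .
\end{equation}
So we can fix $\tau$ and an event $G$, depending only on $\xi$ and with $\P(G)\ge1-\kappa$, on which $|\tilde N|$, $\|\nabla\tilde N\|$ and $\|\nabla^2\tilde N\|$ are at most $\kappa$ for all $\ell\le1$. Moreover,
\[
|W|=O(\ell^4),\qquad\|\nabla W\|=O(\ell^2),\qquad\|\nabla^2W\|\le1+O(\ell).
\]
Put $f_0=\tilde N+W$ on $G$ and $f_0=0$ otherwise. The three required bounds hold for small $\kappa$ and $\ell$.

\emph{Step 2: the answer in a core.} Suppose that $G$ occurs, that $x$ lies in the core of $Q$, and that the phase $\theta=x/\ell^2+\theta_Q$ satisfies $a_\Psi(\theta)>\kappa$. We claim that for small $\ell$ the answer at $x$ is
\begin{equation}\label{eq:answer}
\big(\tilde N(x)+\ell^4\Psi(\theta),\ \nabla\tilde N(x)+\ell^2\nabla\Psi(\theta),\ a_\Psi(\theta)\big).
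\end{equation}
On $B(x,\kappa\ell)$ we have $f_0=N_Q+W_Q$, and so $Z_{f_0}(x,\cdot)=Z_{W_Q}(x,\cdot)$ there. Outside this ball, $Z_W(x,\cdot)$ and $Z_{W_Q}(x,\cdot)$ are $O(\ell)$, and $Z_{\tilde N}\le\kappa/2$. So $Z_{f_0}(x,\cdot)$ and $Z_{W_Q}(x,\cdot)$ are both at most $\kappa$ outside the ball. By scaling, $a_{W_Q}(x)=a_\Psi(\theta)>\kappa$, and the claim follows.

\emph{Step 3: two auxiliary runs.} Let $\theta^1,\dots,\theta^T$ be independent uniform phases, independent of the seed, $\xi$ and $\omega$. In the run $I_\ell$, the $k$-th query is answered by \eqref{eq:answer} with $\theta=\theta^k$. In the run $I_0$, it is answered by $(N(x_k),\nabla N(x_k),a_\Psi(\theta^k))$. We claim that the joint law of the seed, $\omega$, the phases and the answers in $I_\ell$ converges in total variation to that in $I_0$ as $\ell\to0$.

Condition on the seed, $\omega$ and the phases. Let $y_k\in\R^{d+1}$ be the value and gradient in the $k$-th answer, and let $y=(y_1,\dots,y_T)$. For $\ell\ge0$ we have
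\[
y=L_\ell(y)\xi+b_\ell ,
\]
where the $k$-th block of rows of the matrix $L_\ell(y)$ depends only on $y_1,\dots,y_{k-1}$. Condition successively on $y_1,y_2,\dots$. This shows that, on the set where $L_\ell(y)$ has full row rank, the law of $y$ has a density $p_\ell(y)$. It equals the density at $y$ of the Gaussian law with mean $b_\ell$ and covariance $L_\ell(y)L_\ell(y)^\top$.

The queries are distinct, so $L_0(y)$ has full row rank for every $y$, and $\int p_0=1$. For each fixed $y$ we have $L_\ell(y)\to L_0(y)$ by \eqref{eq:flat}, and $b_\ell\to b_0=0$. Hence $p_\ell\to p_0$ pointwise, and $\int\min\{p_\ell,p_0\}\to1$. This is convergence in total variation. Dominated convergence removes the conditioning.

\emph{Step 4: the true run.} Call a run \emph{good} if its queries lie in the cores of pairwise different cubes and $a_\Psi(\theta^k)>\kappa$ for all $k$. In $I_0$ the queries are distinct and depend neither on $\omega$ nor on $\ell$. So $I_0$ fails to be good with probability at most
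\[
T\big(4d\kappa+(2\pi\kappa)^d\big)+o(1)\qquad(\ell\to0).
\]
By Step 3, the same bound holds for $I_\ell$.

We now realize $I_\ell$ on the probability space of $f_0$. If $x_k$ is the first query in its cube $Q$, take $\theta^k=x_k/\ell^2+\theta_Q$. Otherwise draw a fresh phase. Earlier answers do not involve the phases of unvisited cubes, so $\theta^1,\dots,\theta^T$ have the joint law required in Step 3. If this run is good and $G$ occurs, then Step 2 and induction on $k$ show that it is the true run on $f_0$. In particular $a_{f_0}(x_k)=a_\Psi(\theta^k)$ for all $k$. For small $\kappa$ and $\ell$ this has probability at least $1-\eta$, and \eqref{eq:phase} completes the proof.
\end{proof}

\begin{theorem}\label{thm:two}
Every algorithm which succeeds on $\cF_2(M,R)$ with at most $T$ queries satisfies
\[
4T+2\ge\Big(\frac{cMR^2}{\eps}\Big)^{d/2}.
\]
This remains true if success is required only for the $C^\infty$ functions of the class.
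\end{theorem}

\begin{proof}
For small $c$ the claim is trivial when $K$ is below an absolute constant. So by rescaling we may take $\eps=\frac12$ and $R=R_0+1$ with $R_0\ge1$, and let $M$ be an absolute constant with $M\ge2+\sup\|\nabla^2\beta\|$. Then $R_0^2\ge cK$.

Let $\eta\le\frac18$ and take $f_0$ from Lemma \ref{lem:mask}. Let $u$ be uniform on $B(0,R_0)$ and independent of everything else, and put $f=f_0-\beta(\cdot-u)$. Then $f(u)\le\eta-1$, while $f\ge-\eta$ outside $B(u,\frac12)$. So $f\in\cF_2(M,R)$, and all its $\eps$-minimizers lie in $B(u,\frac12)$.

Consider the run on $f_0$, which is independent of $u$. Put $a_k=a_{f_0}(x_k)\in[0,1]$ and $D_k=\|x_k-u\|$. Suppose that
\begin{equation}\label{eq:blind}
a_k>4\eta\qquad\text{and}\qquad D_k^2>10/a_k .
\end{equation}
Then $D_k>1$, so $f=f_0$ near $x_k$. For $y\in B(u,\frac12)$ we have $\|y-x_k\|\ge D_k/2$, and therefore
\[
Z_{f_0}(x_k,y)\le Z_f(x_k,y)\le\frac{4(1+2\eta)}{D_k^2}+\frac{2\eta}{D_k}\le\frac5{D_k^2}+2\eta<a_k .
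\]
For all other $y$ the two quotients agree. So under \eqref{eq:blind}, $f$ and $f_0$ give the same answer at $x_k$.

Put $q=(20\pi/R_0^2)^{d/2}$. By Lemma \ref{lem:mask}, the first condition in \eqref{eq:blind} fails with probability at most $(8\pi\eta)^d+\eta$. Comparing volumes, the second fails with probability at most
\[
\E\min\Big\{1,\Big(\frac{10}{a_kR_0^2}\Big)^{d/2}\Big\}
\le\int_0^1\P\Big(a_k\le\frac{10\,v^{-2/d}}{R_0^2}\Big)dv
\le\eta+\int_0^1\min\Big\{1,\frac{q^2}{v^2}\Big\}dv\le\eta+2q .
\]
If \eqref{eq:blind} holds for all $k$, the runs on $f$ and $f_0$ have the same output. The output of the run on $f_0$ lies in $B(u,\frac12)$ with probability at most $(2R_0)^{-d}\le q$. Success therefore implies
\[
\tfrac12\le T\big(2q+2\eta+(8\pi\eta)^d\big)+q .
\]
Letting $\eta\to0$ gives $4T+2\ge1/q$.
\end{proof}

\begin{remark}
The bound is sharp up to the value of $c$. The gradient vanishes at a minimizer, so the best point of a $\sqrt{2\eps/M}$-net of $B(0,R)$ is an $\eps$-minimizer. Such a net needs at most $(1+\sqrt{2K})^d$ points. The functions of $\cF_2(M,R)$ are $M$-weakly convex, so the lower bound also holds for weakly convex functions and for $\lsc$-convex functions.
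\end{remark}

\section{An Explicit Example}\label{sec:ex}

We illustrate Proposition \ref{prop:formula} on a function with $2^d$ local minimizers,
\[
f(x)=\sum_{i=1}^d\big[(x_i^2-1)^2+b_ix_i\big],
\]
where the numbers $|b_i|\in(0,1)$ are distinct. In one variable, expanding the square gives $Z_f(x,y)=2(1-x^2)-(x+y)^2$. In $d$ variables, $Z_f$ is a weighted mean of these quotients. Hence
\[
a_f(x)=2\big(1-\min_jx_j^2\big).
\]
At a local minimizer, the coordinate $x_j$ lies in the higher of its two wells exactly when $|x_j|<1$. Let $x$ be a local minimizer which is not global, and let $i$ be the index with the smallest $|x_i|$. Then
\[
\nabla a_f(x)=-4x_ie_i,\qquad\nabla^2f(x)+2a_f(x)Id=\operatorname{diag}\big(12x_j^2-4x_i^2\big)_{j\le d}.
\]
So $w=-e_i/(2x_i)$, and the inversion formula gives $y=x-2x_ie_i$. It reflects the $i$-th coordinate across the barrier and into the lower well. Alternating local minimization with this step reaches the global minimizer after at most $d$ inversions. The formula commutes with rotations, so the same holds when $f$ is separable only in an unknown orthonormal basis.

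\end{document}
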